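# A Short Proof of the Bridge Between Divergences and Risks for Multiclass Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

García-García and Williamson (2012) showed that multidistribution $f$-divergences are exactly the gaps between prior and posterior Bayes risks in multiclass problems. We give a short, complete proof that starts from the definition of the Bayes risk as an infimum over decision rules. It needs only monotone convergence and the existence of supporting hyperplanes. No measurable selection theorem, Fenchel conjugate or support function calculus is used. The proof supplies an actual loss for every real-valued convex generator, including generators that are not lower semicontinuous.

**Keywords:** $f$-divergence, Bayes risk, statistical information, multiclass losses.

## 1. Introduction

There are two common ways to say how different several distributions are. One averages a convex function of their likelihood ratios, which gives an $f$-divergence (Csiszár, 1967; Györfi and Nemetz, 1978). The other asks how much an observation lowers the Bayes risk of a decision problem, which gives a statistical information (DeGroot, 1962). For two distributions the constructions are equivalent (Österreicher and Vajda, 1993; Reid and Williamson, 2011). The main theorem of García-García and Williamson (2012, Theorem 3) extends this "bridge" to $k$ distributions.

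Their argument first writes the Bayes risk as an integral of a function of the posterior. This step appeals to the measurable selection theory of Rockafellar and Wets (2004, Chapter 14). They then change measure, once for each direction. The function they associate with a divergence is not shown to be the point-wise Bayes risk of any loss.

Later treatments supply a loss when the generator is closed, that is, lower semicontinuous. Duchi et al. (2018) close a perspective function and then apply Fenchel biconjugation. Tan and Zhang (2021) conjugate the generator directly, and also give a loss made of its subgradients. Both papers take the integral formula for the Bayes risk as known. Williamson and Cranko (2024) represent divergences and losses by convex sets. The bridge then becomes a relation between sets, and the passage from a generator to its set uses conjugates, closed perspectives and support functions. It is natural to ask: *how much of this apparatus does the bridge need?*

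We show that two elementary lemmas suffice, and that closedness can be dropped. The simplification concerns the complete argument. If the integral formula is granted and no loss is asked for, the bridge is already a one-line substitution, and we do not claim to shorten that line.

The individual devices are not new. Reduction to finitely many actions is classical in the comparison of experiments (Blackwell, 1951; Torgersen, 1991). Homogeneous functions of densities are used by Györfi and Nemetz (1978) and Williamson and Cranko (2024). Duchi et al. (2018, equation (15)) write the generator of a loss as a supremum of affine functions. Losses built from tangent planes go back to McCarthy (1956) and Savage (1971). Away from the boundary, ours is a rescaled and shifted form of the loss of Tan and Zhang (2021, Proposition 2). Infinite slopes at the boundary appear in Gneiting and Raftery (2007) and are developed in general by Waggoner (2021).

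We evaluate the Bayes risk in §2, construct tangents in §3, and prove the bridge in §4. Examples (§5) and conclusions (§6) follow. Appendix A treats experiments for which the likelihood ratios do not exist.

The *main observation* is that the definition of the Bayes risk mentions no reference measure. It can therefore be computed directly against the measure that defines the divergence. There each action is an affine function of the likelihood ratio, and choosing the best action means taking an envelope of affine functions.

We fix $k\ge2$ and write $[k]=\{1,\dots,k\}$, $\mathbb R_+=[0,\infty)$, and $\Delta^k$ for the probability simplex in $\mathbb R^k$. A prime denotes transpose, $\mathbf 1$ is the all-ones vector and $\mathbf e_k$ is the last unit vector. The product $\mathbf x\circ\mathbf y$ and the quotient $\mathbf x/\mathbf y$ are taken coordinate-wise. Throughout, $0\cdot(\pm\infty)=0$.

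## 2. Statistical Experiments and Bayes Risks

An *experiment* is a vector $\mathbf P=(P_1,\dots,P_k)$ of probability measures on a measurable space $\Omega$. A *loss* is a function $\ell\colon[k]\times D\to(-\infty,\infty]$, where $D$ is any set of actions. Write $\boldsymbol\ell(d)=(\ell(1,d),\dots,\ell(k,d))'$. We require $\boldsymbol\ell(d)\in\mathbb R^k$ for at least one action $d$.

The *point-wise Bayes risk* is
$$
\underline L(\mathbf x):=\inf_{d\in D}\mathbf x'\boldsymbol\ell(d),\qquad \mathbf x\in\mathbb R^k_+ .
$$
It is usually considered only on $\Delta^k$. Its values there determine the rest, because it is homogeneous: $\underline L(s\mathbf x)=s\underline L(\mathbf x)$ for $s\ge0$.

Given a prior $\boldsymbol\pi\in\Delta^k$, the *Bayes risk* and the *statistical information* are
$$
\underline{\mathbb L}(\boldsymbol\pi,\mathbf P):=\inf_{T\colon\Omega\to D}\ \sum_{i=1}^k\pi_i\,\mathbb E_{P_i}[\ell(i,T)],
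\qquad
\Delta\underline{\mathbb L}(\boldsymbol\pi,\mathbf P):=\underline L(\boldsymbol\pi)-\underline{\mathbb L}(\boldsymbol\pi,\mathbf P).
$$
The infimum is over rules $T$ for which $\boldsymbol\ell(T)$ is measurable and the sum, called the risk of $T$, involves no $\infty-\infty$. The next proof shows that measurable rules with finitely many values already give the same infimum.

**Lemma 1** *Suppose each $\pi_iP_i$ has a density $x_i\colon\Omega\to\mathbb R_+$ with respect to a measure $\mu$. Then the following integral exists in $[-\infty,\infty)$, and*
$$
\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)=\int\underline L(\mathbf x)\,d\mu .
$$

**Proof** Group the loss vectors according to which coordinates are infinite. In each of the finitely many groups, the finite coordinates range over a subset of a Euclidean space, which has a countable dense subset. Hence there are actions $d_1,d_2,\dots$ with $\underline L(\mathbf y)=\inf_n\mathbf y'\boldsymbol\ell(d_n)$ for all $\mathbf y\in\mathbb R_+^k$. We may take $\boldsymbol\ell(d_1)$ to be finite.

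The risk of any rule $T$ is $\int\mathbf x'\boldsymbol\ell(T)\,d\mu$. Let $T_n(\omega)$ be the first of $d_1,\dots,d_n$ that minimises $\mathbf x(\omega)'\boldsymbol\ell(\cdot)$ among them. The measurable functions $\mathbf x'\boldsymbol\ell(T_n)$ decrease to $\underline L(\mathbf x)$, and the first is integrable. By monotone convergence, the risks of the $T_n$ tend to $\int\underline L(\mathbf x)\,d\mu$. No rule does better, since $\mathbf x'\boldsymbol\ell(T)\ge\underline L(\mathbf x)$ everywhere. ■

## 3. Multidistribution $f$-Divergences

Let $\mathcal C_1^k$ be the set of convex functions $\phi\colon\mathbb R_+^k\to\mathbb R$ with $\phi(\mathbf 1)=0$. Write $\mathbf P\ll P_k$ if every $P_i$ is absolutely continuous with respect to $P_k$. The likelihood ratio $\mathbf t=(dP_1/dP_k,\dots,dP_k/dP_k)'$ then takes values in
$$
K:=\{\mathbf t\in\mathbb R_+^k: t_k=1\},
$$
and $\mathbb E_{P_k}[\mathbf t]=\mathbf 1$. The *divergence* with generator $\phi\in\mathcal C_1^k$ is
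$$
\mathbb I_\phi(\mathbf P):=\mathbb E_{P_k}[\phi(\mathbf t)].\tag{1}
$$

We use one fact from convex analysis (Rockafellar, 1970, Theorem 23.4). If $g$ is a real-valued convex function on a convex set $F\subseteq\mathbb R^k$ and $\mathbf u$ is in the relative interior of $F$, then some affine function is at most $g$ on $F$ and equals $g$ at $\mathbf u$.

**Lemma 2** *For $\phi\in\mathcal C_1^k$ and $\mathbf u\in K$ there is $\mathbf a(\mathbf u)\in[-\infty,\infty)^k$, with $a_i(\mathbf u)$ finite whenever $u_i>0$, such that $\mathbf a(\mathbf u)'\mathbf t\le\phi(\mathbf t)$ for all $\mathbf t\in K$, with equality at $\mathbf t=\mathbf u$.*

**Proof** Let $S=\{i:u_i>0\}$. The point $\mathbf u$ is in the relative interior of $F=\{\mathbf t\in K:t_i=0\text{ for }i\notin S\}$, so an affine function supports $\phi|_F$ at $\mathbf u$. Since $t_k=1$, this function can be written on $F$ as $\sum_{i\in S}a_it_i$. Put $a_i=-\infty$ for $i\notin S$. This changes nothing on $F$ and gives $\mathbf a'\mathbf t=-\infty$ on $K\setminus F$. ■

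## 4. Relating Divergences and Bayes Risks

The following is Theorem 3 of García-García and Williamson (2012), with the existence of the loss added to part (a). The constant $c$ is their freely chosen prior risk.

**Theorem 3** *(a) Let $\phi\in\mathcal C_1^k$ and $c\in\mathbb R$, and let $\boldsymbol\pi\in\Delta^k$ have positive entries. There is a loss whose point-wise Bayes risk satisfies*
$$
\boxed{\ \underline L(\boldsymbol\eta)=c-\frac{\eta_k}{\pi_k}\,\phi\!\left(\frac{\pi_k}{\eta_k}\frac{\boldsymbol\eta}{\boldsymbol\pi}\right)\qquad\forall\,\boldsymbol\eta\in\Delta^k\text{ with }\eta_k>0.\ }\tag{2}
$$
*Every such loss has $\underline L(\boldsymbol\pi)=c$ and*
$$
\boxed{\ \Delta\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)=\mathbb I_\phi(\mathbf P)\qquad\forall\,\mathbf P\ll P_k.\ }\tag{3}
$$

*(b) Conversely, let $\underline L$ be a point-wise Bayes risk that is real-valued on $\Delta^k$, and let $\boldsymbol\pi\in\Delta^k$. Define*
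$$
\boxed{\ \phi(\mathbf t):=\underline L(\boldsymbol\pi)-\boldsymbol\pi'\mathbf t\;\underline L\!\left(\frac{\boldsymbol\pi\circ\mathbf t}{\boldsymbol\pi'\mathbf t}\right)\qquad\forall\,\mathbf t\in\mathbb R_+^k,\ }\tag{4}
$$
*where the last term is zero if $\boldsymbol\pi'\mathbf t=0$. Then $\phi\in\mathcal C_1^k$ and (3) holds.*

**Proof** Lemma 1 with $\mu=P_k$ reads
$$
\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)=\mathbb E_{P_k}[\underline L(\boldsymbol\pi\circ\mathbf t)].\tag{5}
$$

(a) The points $\boldsymbol\eta$ in (2) are exactly those of the form $(\boldsymbol\pi\circ\mathbf t)/\boldsymbol\pi'\mathbf t$ with $\mathbf t\in K$. By homogeneity, (2) is therefore equivalent to
$$
\underline L(\boldsymbol\pi\circ\mathbf t)=c\,\boldsymbol\pi'\mathbf t-\phi(\mathbf t)\qquad\forall\,\mathbf t\in K.\tag{6}
$$
Take $D=K$ and
$$
\ell(i,\mathbf u):=c-a_i(\mathbf u)/\pi_i ,\tag{7}
$$
which is finite at $\mathbf u=\mathbf 1$. Then $(\boldsymbol\pi\circ\mathbf t)'\boldsymbol\ell(\mathbf u)=c\,\boldsymbol\pi'\mathbf t-\mathbf a(\mathbf u)'\mathbf t$. By Lemma 2 this is least at $\mathbf u=\mathbf t$, where it equals the right side of (6).

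For any loss satisfying (6), setting $\mathbf t=\mathbf 1$ gives $\underline L(\boldsymbol\pi)=c$, and (5) gives $\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)=c-\mathbb I_\phi(\mathbf P)$. Subtracting yields (3).

(b) By homogeneity, (4) says $\phi(\mathbf t)=\underline L(\boldsymbol\pi)-\underline L(\boldsymbol\pi\circ\mathbf t)$. This function is real-valued and vanishes at $\mathbf 1$. It is convex because $\underline L$, as an infimum of the maps $\mathbf x\mapsto\mathbf x'\boldsymbol\ell(d)$, is concave. Taking the expectation under $P_k$ and using (5) yields (3). ■

The statement covers everything in the original, for the following reasons.

- **The posterior form.** Lemma 1 with $\mu=P^{\boldsymbol\pi}:=\sum_i\pi_iP_i$ gives $\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)=\mathbb E_{P^{\boldsymbol\pi}}[\underline L(\boldsymbol\eta^{\boldsymbol\pi})]$, where $\boldsymbol\eta^{\boldsymbol\pi}$ is the posterior. So (3) also holds when statistical information is defined by this formula.
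- **The action set.** The original takes $D=\Delta^k$. To match this, compose (7) with any map from $\Delta^k$ onto $K$. The function $\underline L$ is unchanged.
- **Arbitrary concave functions.** Part (b) applies to every concave $H\colon\Delta^k\to\mathbb R$. The proof of Lemma 2 works for $-H$ on $\Delta^k$, with $\mathbf 1'\mathbf t=1$ in place of $t_k=1$. The loss $\boldsymbol\ell=-\mathbf a$ then has point-wise Bayes risk $H$.
- **The hypotheses.** Positivity of $\boldsymbol\pi$ in (a) and the condition $\mathbf P\ll P_k$ are implicit in the original, since (2) and (1) are otherwise undefined. Appendix A extends (1) and removes the second condition.

Table 1 compares the ingredients with those of the earlier proofs that work with generators.

| Proof | Bayes risk as an integral | Loss from a generator |
|---|---|---|
| García-García and Williamson (2012) | measurable selection theory | not constructed |
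| Duchi et al. (2018) | taken as known | closed perspective and biconjugation (closed $\phi$) |
| Tan and Zhang (2021) | quoted from the 2012 paper | biconjugation, or subgradients (closed $\phi$) |
| This paper | monotone convergence | supporting hyperplanes (all $\phi\in\mathcal C_1^k$) |

Table 1: Ingredients of proofs of the bridge. The conjugate constructions also make the loss convex in the action, which the bridge does not require and (7) does not provide.

## 5. Examples

Both examples use the uniform prior and $c=0$.

**Matusita divergence** Let $\phi(\mathbf t)=1-G(\mathbf t)$, where $G(\mathbf t)=(\prod_it_i)^{1/k}$. For $\mathbf u\in K$ with positive entries, the inequality of arithmetic and geometric means gives
$$
t_k-\frac{G(\mathbf u)}{k}\sum_{i=1}^k\frac{t_i}{u_i}\ \le\ \phi(\mathbf t)\qquad\forall\,\mathbf t\in K,
$$
with equality at $\mathbf t=\mathbf u$. Thus (7) is $G(\mathbf u)/u_i$ plus a term depending only on $i$. Such a term cancels from the statistical information. With $v_i=\ln(u_i/G(\mathbf u))$, what remains is the familiar multiclass exponential loss $e^{-v_i}$, where $\sum_iv_i=0$.

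**A generator that is not closed** Let $k=2$, and put $\phi(\mathbf t)=1$ if $t_1=0$ and $\phi(\mathbf t)=0$ otherwise. Then $\phi\in\mathcal C_1^2$ and $\mathbb I_\phi(\mathbf P)=P_2(t_1=0)$. Construction (7) gives just two loss vectors, $(0,0)'$ and $(\infty,-2)'$. The second is worth choosing exactly when the observation rules out class 1.

An infinite loss cannot be avoided here. Take $P_1=(\varepsilon,1-\varepsilon)$ and $P_2=(\frac12,\frac12)$ on a two-point space. For a real-valued loss, the statistical information is a supremum of affine functions of $\varepsilon$, so it is lower semicontinuous. But $\mathbb I_\phi$ equals $\frac12$ at $\varepsilon=0$ and $0$ for $0<\varepsilon<1$.

## 6. Conclusions

Both directions of the bridge follow from the single formula (5). The actions of a loss give affine functions whose upper envelope is a generator, and the tangents of a generator give the actions of a loss. Because there are finitely many classes, countably many actions always suffice, so monotone convergence takes the place of measurable selection.

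## Appendix A. Experiments Without Absolute Continuity

Let $\mathbf P$ be any experiment, with density vector $\mathbf p$ with respect to $\mu=\sum_iP_i$. The set where $p_k=0$ cannot simply be ignored. For example, the constant loss $1$ has zero statistical information, and (4) gives $\phi(\mathbf t)=1-\boldsymbol\pi'\mathbf t$. Yet $\mathbb E_{P_k}[\phi(\mathbf p/p_k)]=1-\pi_k$ when $P_k$ is singular to all the other distributions.

As is customary, we fill in the integrand on this set by a limit:
$$
\mathbb I_\phi(\mathbf P):=\int\breve\phi(\mathbf p)\,d\mu,\qquad
\breve\phi(\mathbf x):=\begin{cases}x_k\,\phi(\mathbf x/x_k),&x_k>0,\\ \lim_{s\downarrow0}\breve\phi(\mathbf x+s\mathbf e_k),&x_k=0.\end{cases}
$$
This agrees with (1) when $\mathbf P\ll P_k$. The proof below also shows that the limit and the integral exist.

**Proposition 4** *With this definition, (3) holds for every experiment in each of the following cases.*

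*(a) In Theorem 3(a), for the loss (7). Moreover, (2) extends to $\underline L(\boldsymbol\eta)=c-\breve\phi(\boldsymbol\eta/\boldsymbol\pi)$ on all of $\Delta^k$.*

*(b) In Theorem 3(b), whenever $\ell(k,\cdot)$ is finite. This includes the real-valued losses of García-García and Williamson (2012).*

**Proof** In both cases $\ell(k,\cdot)$ and $\underline L(\mathbf e_k)$ are finite. In case (a) this follows from Lemma 2 and from (6) at $\mathbf t=\mathbf e_k$. For all $\mathbf y\in\mathbb R_+^k$, $s>0$ and $d\in D$,
$$
\underline L(\mathbf y)+s\underline L(\mathbf e_k)\ \le\ \underline L(\mathbf y+s\mathbf e_k)\ \le\ \mathbf y'\boldsymbol\ell(d)+s\,\ell(k,d).
$$
Letting $s\downarrow0$ and then taking the infimum over $d$ shows that $\underline L(\mathbf y+s\mathbf e_k)\to\underline L(\mathbf y)$ in $[-\infty,\infty)$.

For $x_k>0$, homogeneity turns (6) and (4) respectively into
$$
\text{(a)}\quad\breve\phi(\mathbf x)=\underline L(\boldsymbol\pi)\,\boldsymbol\pi'\mathbf x-\underline L(\boldsymbol\pi\circ\mathbf x),
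\qquad
\text{(b)}\quad\breve\phi(\mathbf x)=\underline L(\boldsymbol\pi)\,x_k-\underline L(\boldsymbol\pi\circ\mathbf x).
$$
By the limit just established, these identities also hold when $x_k=0$. Setting $\mathbf x=\boldsymbol\eta/\boldsymbol\pi$ in the first gives the extension of (2).

Finally, set $\mathbf x=\mathbf p$ and integrate against $\mu$. Both $\boldsymbol\pi'\mathbf p$ and $p_k$ have integral $1$, so in either case Lemma 1 gives $\mathbb I_\phi(\mathbf P)=\underline L(\boldsymbol\pi)-\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)$. ■
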